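# Sharp Conditions for Principal Component Analysis of Ultra-High Dimensional Data with Independent Components

Claude

*Autonomous unpublished manuscript*

## Summary

Lee, Zou & Wright (2014) found the limits of sample eigenvalues, eigenvectors and principal component scores when $n$ and $p/n$ both diverge, assuming four moments and a sphericity condition. We determine how far these assumptions can be weakened. For independent components with arbitrary finite-variance distributions, and spikes of the same order as the noise level, two elementary conditions are necessary and sufficient for their eigenvalue limits. For one spike in spherical noise with tail index between two and four, we find the limiting accuracy of the scores at every signal strength, with and without deleting the diagonal of the Gram matrix. The proofs rest on matching upper and lower bounds for the off-diagonal part of a Gram matrix. For symmetric distributions we also obtain optimal leading constants, with no moment assumption.

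**Some key words:** Heavy tail; Lower bound; Principal component analysis; Random matrix; Rare variant.

## 1. Introduction

Sequencing studies record millions of features on comparatively few subjects, and principal component analysis is routinely used to summarize them. Most features are far from normal. A standardized variant carried by one subject in $n$ has kurtosis of order $n$, which is outside the scope of the usual asymptotic theory.

That theory has two classical forms. When $p/n$ has a finite limit, the largest noise eigenvalue stays bounded only under a finite fourth moment (Bai et al., 1988). When $n$ is fixed and $p\to\infty$, the noise vectors become orthogonal and of equal length (Hall et al., 2005; Jung & Marron, 2009). Lee et al. (2014) connected the two by letting $n$ and $p/n$ diverge together. They showed that a spike of size $cp/n$ gives consistent scores, although the squared inner product of the sample and population eigenvectors tends only to $c/(c+1)$. They assumed identically distributed entries, four moments and one of two sphericity conditions.

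We locate the boundary of these conclusions, keeping the independence of the components. Theorem 1 gives a necessary and sufficient condition when each component has its own finite-variance distribution, which may change with $n$. In a simple model of rare variants it reads $p/n\gg\log n/\log\log n$. Theorem 2 treats one spike in spherical noise with power tails, where a single entry of the noise matrix decides whether the scores are informative. Theorem 3 is the matrix inequality behind both. Our lower bounds concern principal component analysis itself; they are not minimax bounds over all estimators.

## 2. Method

### 2.1. General Setting

Let $X=E_p\Lambda^{1/2}Z$ be the $p\times n$ data matrix. Here $E_p=(e_1,\ldots,e_p)$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1\ge\cdots\ge\lambda_p\ge0)$. The entries $z_{kj}$ are independent, with mean zero and variance one, and those in the same row are identically distributed. The first $m$ rows are the spikes; their number and distributions are fixed. The distributions of the other rows may depend on $k$ and $n$. Limits are taken as $n\to\infty$.

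Put
$$Y=(\lambda_k^{1/2}z_{kj})_{k>m,\,j\le n},\qquad \tau=\sum_{k>m}\lambda_k>0,\qquad \gamma=\tau/n.$$
Thus $\gamma\sim p/n$ when the non-spiked eigenvalues average one. Let $\Sigma=E_p\Lambda E_p^T$, let $d_1\ge\cdots\ge d_n$ be the eigenvalues of $X^TX/n$, and let $u_v$ be the $v$th unit eigenvector of $XX^T/n$. The population and sample score vectors are $p_v=X^Te_v$ and $\hat p_v=X^Tu_v$.

We write corr for the cosine of the angle between two vectors, $\|\cdot\|$ for the operator norm, and $a_n\gg b_n$ if $b_n/a_n\to0$. For any matrix $U$, let $H(U)$ be $U^TU$ with its diagonal replaced by zeros.

### 2.2. Main Results

The following conditions, with convergence in probability, replace both the moment and the sphericity assumptions.

*Condition A.* No noise component is large: $\max_k\tau^{-1}\sum_jy_{kj}^2\to0$.

*Condition B.* The noise vectors have equal lengths: $\max_j|\tau^{-1}\sum_ky_{kj}^2-1|\to0$.

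**Theorem 1.** *Let $\lambda_v/\gamma\to c_v$ for $v\le m$, where $\infty>c_1>\cdots>c_m>0$. With all limits in probability, the following are equivalent.*

(a) *Conditions A and B hold.*

(b) *$\|\tau^{-1}Y^TY-I_n\|\to0$.*

(c) *$d_v/\gamma\to c_v+1$ for $v\le m$, and $\max_{m<v\le n}|d_v/\gamma-1|\to0$.*

*They imply $\langle e_v,u_v\rangle^2\to c_v/(c_v+1)$ and $\mathrm{corr}^2(p_v,\hat p_v)\to1$ for $v\le m$. If also $\lambda_{m+1}=o(\gamma)$, the conditional shrinkage factor of the predicted scores, $(u_v^T\Sigma u_v/d_v)^{1/2}$, tends to $c_v/(c_v+1)$.*

All proofs are in the Supplementary Material below. In the model of Lee et al. (2014), the criterion becomes a condition on the spectrum.

**Corollary 1.** *Let all $z_{kj}$ have one fixed distribution.*

(i) *If $E(z^4)<\infty$, Conditions A and B hold if and only if $\lambda_{m+1}=o(\gamma)$.*

(ii) *If $\mathrm{pr}(|z|>x)\asymp x^{-q}$ as $x\to\infty$, with $2<q<4$, they hold if and only if $\lambda_{m+1}=o(\gamma)$ and $n\sum_{k>m}(\lambda_k/\tau)^{q/2}\to0$.*

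The next theorem describes the scores on both sides of this boundary. Let $\tilde p_1$ be a leading eigenvector of $H(X)$, the diagonal-deleted score vector studied by Abbe et al. (2022).

**Theorem 2.** *Let $m=1$, $\lambda_2=\cdots=\lambda_p=1$ and $p/n\to\infty$. Let all $z_{kj}$ have one fixed distribution with $\mathrm{pr}(|z|>x)\sim\kappa x^{-q}$, where $\kappa>0$ and $2<q<4$. Put $\zeta=\max_{k\ge2,\,j}|z_{kj}|$. For every sequence $\lambda_1\ge1$,*
$$\mathrm{corr}^2(p_1,\hat p_1)=1\{\lambda_1>\zeta^2/n\}+o_P(1),\tag{1}$$
$$\mathrm{corr}^2(p_1,\tilde p_1)=(1-\gamma/\lambda_1^2)_+\,1\{\lambda_1^2>\zeta^2/n\}+o_P(1).\tag{2}$$

The ordinary scores are therefore either perfect or useless in the limit. Deleting the diagonal replaces the threshold $\zeta^2/n$ by the larger of its square root and $\gamma^{1/2}$.

**Corollary 2.** *In Theorem 2, let $\lambda_1=c\gamma$ with $c>0$ fixed. Then $\mathrm{corr}^2(p_1,\hat p_1)\to1$ in probability if and only if $p\gg n^{2/(q-2)}$. The same holds for $\tilde p_1$ if and only if $p\gg n^{(q+2)/(2q-2)}$.*

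For $q=3$, the two requirements are $p\gg n^2$ and $p\gg n^{5/4}$.

To state the underlying inequality, let $y_k^T$ be the $k$th row of $Y$, and define
$$w_{kj}=y_{kj}^2\sum_{j'\ne j}y_{kj'}^2,\qquad s^2=\frac1n\sum_{k,j}w_{kj},\qquad \rho=\max_k\|H(y_k^T)\|.$$
Let $T^2$ be the largest row or column sum of $(w_{kj})$. Let $\omega^2$ be the largest sum of at most $\lceil\log n\rceil$ of the $w_{kj}$ taken from a single row or column. Each of $s$, $\rho$ and $\omega$ is at most $T$.

**Theorem 3.** *Let $Y$ be any matrix with $n$ columns and independent entries, identically distributed within each row. There is an absolute constant $C$ such that the following hold.*

(i) *If the entries have mean zero and finite variances, then*
$$C^{-1}E(T^2)\le E\|H(Y)\|^2\le C\,E(T^2).$$

(ii) *If the entries have symmetric distributions, with no moment assumption, then for $0<\epsilon\le1$ and $n\ge n_0(\epsilon)$,*
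$$\mathrm{pr}\{\|H(Y)\|>(1+\epsilon)(2s+\rho)+C\epsilon^{-1/2}\omega\}\le2n^{-1/5}.$$

The lower bound in (i) holds for each distribution, not only in the worst case. The leading terms in (ii) are optimal. For standard normal entries and any limit of $p/n$ in $(0,\infty]$, both $\|H(Y)\|$ and $2s+\rho$ are asymptotic to $2(np)^{1/2}+n$, while $\omega$ is negligible.

### 2.3. Comparisons to existing asymptotic results

Suppose the non-spiked eigenvalues average one, and let $\phi(r)$ be their $r$th central moment. For $r=2,4$ we have $(\lambda_{m+1}-1)^r\le p\phi(r)$. When $p/n\to\infty$, either $\phi(2)=o(p/n^2)$ or $\phi(4)=o(p^3/n^4)$ therefore implies the condition in Corollary 1(i). The other two clauses of Condition 2 in Lee et al. (2014) are not needed for Theorem 1. Neither rate can be improved, as is seen by taking $\lambda_{m+1}=\epsilon\gamma$ and the later eigenvalues equal.

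Some special cases are close to known results. Sufficiency in Corollary 1(i) can be reduced to the spherical case by writing $\Lambda$ as a mixture of projections, as in Dinh et al. (2026, Lemma 2.3). For a spherical bulk, sufficiency in (ii) follows from Tikhomirov (2018). For polynomially growing $p$, Heiny & Mikosch (2017) showed that a heavy-tailed Gram matrix is dominated by its diagonal, which is the mechanism behind (1).

The factor $(1-\gamma/\lambda_1^2)_+$ in (2) is known under four moments for the related signal-plus-noise model (Feldman, 2023). The outlier formula in our Lemma 1 has a counterpart for Wigner matrices with tail index exactly four (Diaconu, 2023). Here it arises at every index between two and four.

Theorem 3(i) is a Gram matrix analogue of the theorem of Seginer (2000), which bounds $\|Y\|$ by row and column lengths when all entries are identically distributed. Bounds on $\|Y\|$ up to a constant factor, including those of Latała et al. (2018), cannot decide (b). The bounds with sharp constants of Bandeira & van Handel (2016), Cai et al. (2022) and Brailovskaya & van Handel (2024) carry logarithmic remainders, which can dominate the true norm. The remainder $\omega$ cannot do so in mean square, by part (i). In Example 1 below, those bounds and the smallest singular value bound of Dumitriu & Zhu (2022) need $p/n$ to be at least of order $\log n$.

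Our proof splits an operator into creation, annihilation and neutral parts. This idea comes from free probability (Voiculescu, 1998), and Bandeira et al. (2026) use it for Gaussian matrices. Discarding small dense subgraphs before taking moments follows Bordenave (2020).

## 3. Examples

**Example 1: rare variants.** Take $p\ge n$ noise rows of unit variance, so that $\gamma=p/n$. Let row $k$ consist of standardized Bernoulli variables with frequency $f_k=n^{-k/p}/2$. These frequencies follow the density proportional to $1/f$ on $[1/(2n),1/2]$. Then Conditions A and B hold if and only if
$$p/n\gg\log n/\log\log n.\tag{3}$$

Assume (3), and let $N_k$ be the number of carriers in row $k$. The squared length of that row is at most $n+N_k/f_k$, and
$$\mathrm{pr}(N_k\ge\epsilon pf_k)\le\{e/(\epsilon\gamma)\}^{\epsilon\gamma/2}=o(1/p).$$
This gives Condition A. Next, $|z_{kj}^2-1|\le2n$ and $\sum_kE(z_{kj}^4)\le\sum_kf_k^{-1}\le Cnp/\log n$. With $b=(\log\log n)/2$,
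$$\log E\exp\Big\{\pm\frac b{2n}\sum_k(z_{kj}^2-1)\Big\}\le\frac{C\gamma b^2e^b}{\log n}=o(\gamma b).$$
A squared column length therefore deviates from $p$ by $\epsilon p$ with probability at most $2e^{-\epsilon\gamma b/3}=o(1/n)$. This gives Condition B.

Conversely, at least $n/(2\log n)$ rows have $f_k\le1/n$. Each has at least $h=\lceil\log n/(2\log\log n)\rceil$ carriers with probability at least $n^{-1/2-o(1)}$. With probability tending to one, some row has squared length at least $h(n-1)$. Condition A thus forces (3).

**Example 2: the assumptions on $Z$ are needed.** Take $n=\lceil p^{2/3}\rceil$, and draw the columns of $Y$ independently from a $p\times p$ Hadamard matrix, each with a random sign. The components are pairwise independent, and Conditions A and B hold. Yet two columns agree up to sign with probability tending to one, so (b) fails.

Identical distribution within rows cannot be dropped either. Following Seginer (2000), let $Y$ be block diagonal, with $n/2$ blocks of independent signs of size $h\times2$, where $h=\lfloor(\log_2n)/2\rfloor$. Conditions A and B hold with $\tau=h$, but with probability tending to one some block has two equal columns.

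## Supplementary Material

The value of $C$ may change from line to line.

### S1. Proof of Theorem 3

*Step 1: symmetrization and the lower bound.* Write $H=H(Y)$. For $I\subset\{1,\ldots,n\}$, let $H_I$ keep only the entries of $H$ in $I\times I^c$. Then $\|H_I\|\le\|H\|$, and $H$ is four times the average of $H_I$ over all $I$. The matrix $H_I$ is linear in each of two independent families of independent centred entries. By the usual symmetrization inequality, applied twice, multiplying the entries by independent signs changes $(E\|H_I\|^2)^{1/2}$ by a factor of at most four. Since $T$ is unchanged, we may assume symmetric distributions throughout.

Condition on the absolute values. The expected squared length of column $j$ of $H$ is $\sum_kw_{kj}$, and Jensen's inequality gives $E\|H\|^2\ge\rho^2$. The matrix $H(y_k^T)$ has trace zero and at most one positive eigenvalue, so
$$\sum_jw_{kj}=\|H(y_k^T)\|_F^2\le2\rho^2.\tag{4}$$
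This proves the lower bound in (i).

For the upper bounds, keep the absolute values fixed and permute each row $k$ by an independent uniform permutation $\pi_k$. This leaves the unconditional distribution unchanged. Call an original position $(k,a)$ a *slot*, and let $w_{ka}$ be its weight. Put $A_k(a,b)=|y_{ka}y_{kb}|1\{a\ne b\}$, so that $\|A_k\|\le\rho$ and $w_{ka}=\sum_bA_k(a,b)^2\le\rho^2$.

Only the signs and permutations are now random. The number $t=\max(s,\rho)$ is constant, and we may assume it is positive. Let $L$ be even, with $2\log n\le L\le(\log n)^2$, and let $n$ be large. All $o(1)$ terms below depend on $n$ alone.

*Step 2: small subgraphs.* A *pin* $(k,a,j)$ joins row $k$ to column $j$ and has weight $w_{ka}$. It is *realized* if $\pi_k(a)=j$. A *configuration* is a set $F$ of at most $L$ pins that can be realized together. The probability that they are is at most $(n-L)^{-|F|}\le2n^{-|F|}$.

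Call a slot or pin *heavy* if its weight exceeds $t^2/L^4$, and *light* otherwise. There are at most $2L^4$ heavy slots in a row, by (4), and at most $nL^4$ in all. Call $F$ *sparse* if, for every $h$, any $h$ of its heavy pins touch at least $3h/4$ rows and columns in total. Let $\Omega$ be the event that all realized configurations are sparse.

There are at most $(nL^4)^un^v(2L^6)^h$ sets of $h$ heavy pins touching $u$ rows and $v$ columns. Summing over $u+v<3h/4$ gives
$$\mathrm{pr}(\Omega^c)\le2L^2\sum_{h\ge1}(2L^{10}n^{-1/4})^h\le n^{-1/5}.\tag{5}$$

Define $\omega_L$ as $\omega$, but with $L$ terms. Let $\mathcal F$ consist of the sparse configurations whose weights sum to at most $x^2$ in every row and column. This family is closed under taking subsets. On $\Omega\cap\{\omega_L\le x\}$ it contains every realized configuration.

*Step 3: an operator that counts walks.* Expand $\mathrm{tr}(H^L)$ as a sum over closed walks of $L$ steps. A step leaves column $j$ through a pin $(k,a,j)$, collects the factor $A_k(a,b)$, and reaches column $j'$ through a pin $(k,b,j')$. The event $\Omega\cap\{\omega_L\le x\}$ does not depend on the signs. Averaging over them leaves only walks that traverse each pin an even number of times, and these have nonnegative weights.

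At any moment of such a walk, call a pin *live* if it has been traversed and will be traversed again. Attach a factor $n^{-1/2}$ to the first and to the last traversal of each pin.

Introduce column states $(F,j)$ and slot states $(F,k,a)$, where $F\in\mathcal F$ records the live pins. Define three matrices from column states to slot states, allowing only transitions within $\mathcal F$.

- $B_+$ sends $(F,j)$ to $(F\cup\{(k,a,j)\},k,a)$ with weight $n^{-1/2}$, for $(k,a,j)\notin F$.
- $B_-$ sends $(F,j)$ to $(F\setminus\{(k,a,j)\},k,a)$ with weight $n^{-1/2}$, for $(k,a,j)\in F$.
- $B_0$ sends $(F,j)$ to $(F,k,a)$ with weight one, for $(k,a,j)\in F$.

Put $B=B_++B_-+B_0$. Let $\mathcal A$ send $(F,k,a)$ to $(F,k,b)$ with weight $A_k(a,b)$, so that $\|\mathcal A\|\le\rho$. Traversals from a slot to a column are described by $B^T$.

Distinct walks give distinct paths of states, starting and ending at some $(\emptyset,j)$. As all weights are nonnegative,
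$$E\{\mathrm{tr}(H^L);\ \Omega,\ \omega_L\le x\}\le2n\|B^T\mathcal AB\|^L.\tag{6}$$
If $\mathcal F$ is instead the family of all configurations, the same argument bounds the unrestricted expectation.

*Step 4: creating and removing pins.* We use a consequence of the Cauchy–Schwarz inequality. If the squared weights leaving each source sum to at most $\alpha$, and each target has at most $\beta$ sources, then the norm is at most $(\alpha\beta)^{1/2}$.

The matrix $B_-^T$ adds a pin and moves to its column $j$. The part in which $F$ does not already touch $j$ has $\alpha=\beta=1$. The rest has $\alpha=L/n$ and $\beta=L$. Hence $\|B_-\|\le1+Ln^{-1/2}$.

Write $B_+=B_+'+B_+''$, where $B_+'$ contains the transitions to a row not touched by $F$. The same rule gives
$$\|\mathcal AB_+'\|\le s,\qquad \|\mathcal AB_+''\|\le(2/n)^{1/2}Lt,\qquad \|B_+''\|\le L^{1/2},\qquad\|B_0\|\le L^{1/2}.$$
For the first bound, a target has exactly one pin in its current row, and that pin identifies the source. The second uses (4) on at most $L$ rows.

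Since $A_k$ has zero diagonal, $\mathcal AB_+'$ leads only to states whose current slot carries no pin. The transposes of $B_+'$, $B_+''$ and $B_0$ vanish on such states. Therefore
$$B_+^T\mathcal AB_+=B_+''^T\mathcal AB_+'',\qquad B_0^T\mathcal AB_+=B_0^T\mathcal AB_+'',$$
and both have norm $o(t)$. Collecting terms,
$$\|B^T\mathcal AB\|\le\{1+o(1)\}(2s+\rho+2\|\mathcal AB_0\|)+\|B_0^T\mathcal AB_0\|.\tag{7}$$

*Step 5: moving along live pins.* The two remaining matrices are block diagonal in $F$, so fix $F$. A single pin of weight $w$ contributes at most $w^{1/2}$ to $\|\mathcal AB_0\|$. This remains true after multiplication by $B_0^T$, or by any part of it, because the pins of one row lie in distinct columns.

Both norms are thus at most $Lt$ for every configuration, which gives the crude bound
$$E\|H\|^L\le2n(CLt)^L.\tag{8}$$
Also, the light pins contribute at most $2t/L$ to either norm. It remains to treat $F\in\mathcal F$ with only heavy pins.

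By sparsity and Hall's theorem, each pin can be assigned to its row or its column so that no row or column receives more than two. Thus $F=F_1\cup F_2$, where $F_1$ has at most two pins per row and $F_2$ at most two per column. Let $B_1$ and $B_2$ be the corresponding parts of $B_0$.

The rule of Step 4, with the column constraint, gives $\|\mathcal AB_1\|\le2^{1/2}x$. It also gives $\|B_2\|\le2^{1/2}$. By the row constraint, the columns of $A_k$ at pinned slots have Frobenius norm at most $x$, so $\|\mathcal AB_2\|\le2^{1/2}x$. These bounds cover every product except $B_1^T\mathcal AB_1$.

That matrix is the adjacency matrix of a weighted multigraph on the columns, with one edge for each row having two pins in $F_1$. The squared weights at any column sum to at most $x^2$. Any $h$ edges use $2h$ pins and $h$ rows, so by sparsity they touch at least $h/2$ columns. Hall's theorem assigns each edge to an endpoint, with at most two per column. Hence $B_1^T\mathcal AB_1=D+D^T$, where row $j$ of $D$ holds the edges assigned to $j$, and $\|D\|\le2^{1/2}x$.

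We obtain $\|\mathcal AB_0\|\le2^{3/2}x+o(t)$ and $\|B_0^T\mathcal AB_0\|\le(6+2^{3/2})x+o(t)$. By (7),
$$\|B^T\mathcal AB\|\le\{1+o(1)\}(2s+\rho)+15x.$$

*Step 6: conclusion.* Since $\omega_L\le(2n)^{1/2}t$, we may apply (6) with $x=2^it/L$ for $0\le i\le2\log_2n$ and add the results. This gives
$$E\{(\|H\|/\Theta)^L;\ \Omega\}\le n^2,\qquad\Theta=\{1+o(1)\}(2s+\rho)+30\omega_L.\tag{9}$$

For (ii), take $L=2\lceil6\epsilon^{-1}\log n\rceil$. Then $(1+\epsilon/2)^L\ge n^3$ and $\omega_L\le C\epsilon^{-1/2}\omega$. The claim follows from (5), (9) and Markov's inequality.

For (i), take $L=2\lceil\log n\rceil$. Since $\Theta\le CT$, the Cauchy–Schwarz inequality with (5), (8) and (9) gives
$$E\|H\|^2\le C\{E(T^4)\}^{1/2}+CL^2t^2n^{-1/10}\le C\{E(T^4)\}^{1/2}.$$
Let $Q$ be the largest column sum of the weights, and $Q_k$ the same quantity without row $k$. Then $0\le Q-Q_k\le\rho^2$ and $\sum_k(Q-Q_k)\le Q$. The Efron–Stein inequality yields $\mathrm{var}(Q)\le\rho^2E(Q)$. As $\max(\rho^2,Q)\le T^2\le2\rho^2+Q$, we get $E(T^4)\le C\{E(T^2)\}^2$.

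For bounded $n$, use instead $E\|H\|_F^2=ns^2\le nE(T^2)$. Averaging over the absolute values completes the proof. ∎

### S2. Proofs of Theorem 1 and Corollary 1

Rescale so that $\tau=1$, and let $z_v^T$ be row $v$ of $Z$. The numbers $d_v/\gamma$ are the eigenvalues of
$$G=X^TX=Y^TY+\sum_{v\le m}(\lambda_v/\gamma)z_vz_v^T/n.$$
The vectors $z_v/n^{1/2}$, $v\le m$, are asymptotically orthonormal. Let $P$ project onto their span. If $W$ is a symmetric matrix depending only on $Y$, then $E(\|Wz_v\|^2\mid Y)=\mathrm{tr}(W^2)$. Hence
$$\mathrm{tr}(W^2)/n=o_P(1)\quad\text{implies}\quad\|W-(I-P)W(I-P)\|=o_P(1).\tag{10}$$

*(b) implies (c) and the further conclusions.* Weyl's inequality gives (c). The limiting spiked eigenvalues are simple, so the unit eigenvectors $g_v$ of $G$ satisfy $\langle z_u,g_v\rangle^2/n\to1\{u=v\}$ for $u,v\le m$. Since $\hat p_v$ is proportional to $g_v$, the scores are consistent. From $u_v=Xg_v/\|Xg_v\|$ we get $\langle e_u,u_v\rangle^2\to1\{u=v\}c_v/(c_v+1)$. Finally,
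$$u_v^T\Sigma u_v/\gamma=c_v^2/(c_v+1)+O(\lambda_{m+1}/\gamma)+o_P(1),$$
which gives the shrinkage factor.

*(c) implies (b).* Put $W=Y^TY-I$. Its norm is $O_P(1)$, and by interlacing all but $2m$ of its eigenvalues tend to zero uniformly. Thus (10) applies. Up to $o_P(1)$, the matrix $G-I$ is the direct sum of the spike term and $(I-P)W(I-P)$. The spike term has $m$ singular values bounded away from zero, while the $(m+1)$th singular value of $G-I$ tends to zero. So the second summand tends to zero, and hence so does $W$.

*(a) is equivalent to (b).* Either statement implies $\max|y_{kj}|\le2$ with probability tending to one. By independence, $n\sum_k\mathrm{pr}(|y_{k1}|>2)\to0$. Truncate the entries at $2$ and centre them. The mean $\mu_k$ removed from row $k$ satisfies $\mu_k^2\le\mathrm{pr}(|y_{k1}|>2)$, because $\lambda_k\le1$. This changes $Y$ by $o_P(1)$ in norm, which affects neither (a) nor (b). We may therefore assume that the entries are centred and bounded by $4$.

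Let $R$ and $M$ be the largest row and column lengths. These and $\|Y\|$ are convex 1-Lipschitz functions of independent bounded variables. By Talagrand's inequality (Boucheron et al., 2013, Ch. 7), they have uniformly sub-Gaussian tails about their medians. Whenever one of them is $O_P(1)$, all its moments are therefore bounded.

Under (a), the bound $T\le R\max(R,M)$ now gives $E(T^2)\to0$. Theorem 3(i) and Condition B give (b).

Under (b), Condition B is immediate, and $nE(y_{k1}^2)\le E\|Y\|^2\le C$ for every $k$. Let $Y'$ be an independent copy of $Y$. The matrices $y_ky_k^T-y_k'y_k'^T$ are independent and symmetrically distributed, and their sum tends to zero. By Lévy's inequality, so does their largest norm. If $k$ indexes the longest row of $Y$ and $u$ is its direction, it follows that $R^2\le\langle y_k',u\rangle^2+o_P(1)$. Given $Y$, the first term on the right has mean at most $C/n$. This proves Condition A. ∎

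For Corollary 1, let $r=2$ in (i) and $r=q/2$ in (ii). Independent copies $\xi_i$ of $z^2-1$ satisfy
$$\mathrm{pr}\Big(\Big|\sum_ia_i\xi_i\Big|>x\Big)\le CS,\qquad S=x^{-r}\sum_i|a_i|^r.$$
In (i) this is Chebyshev's inequality. In (ii), truncate each summand at $x$. The probability of a change is at most $CS$, and the truncated sum has absolute mean at most $CSx$ and variance at most $CSx^2$. Chebyshev's inequality applies when $S$ is small, and the bound is trivial otherwise.

Some squared row or column length therefore deviates from its mean by $\epsilon$ with probability at most $C\epsilon^{-r}n\sum_{k>m}\lambda_k^r$. This proves sufficiency, since in (i) we have $n\sum_{k>m}\lambda_k^2\le n\lambda_{m+1}$.

Conversely, Condition A and the law of large numbers in row $m+1$ force $n\lambda_{m+1}\to0$. Condition A also forces $n\sum_{k>m}\mathrm{pr}(\lambda_kz^2>1)\to0$, which gives the second requirement in (ii). ∎

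### S3. Proofs of Theorem 2 and Corollary 2

Write $p$ for the number of rows of $Y$. Put $a_0=(np)^{1/q}$ and $a=\max(p^{1/2},a_0)$. The ratio $\zeta/a_0$ converges to a Fréchet distribution, which is continuous and has unbounded support in $(0,\infty)$. Let $f(\theta)=2$ for $\theta\le1$ and $f(\theta)=\theta+1/\theta$ for $\theta>1$. Let $g(x)=\{x-(x^2-4)^{1/2}\}/2$ be the Stieltjes transform of the semicircle law on $[-2,2]$.

We use the following result. Let $V$ be $p\times n$, with independent entries from a fixed standardized distribution with four moments, and let $p/n\to\infty$. Then the spectral distribution of $(V^TV-pI)/(np)^{1/2}$ tends to the semicircle law (Bai & Yin, 1988), and its largest eigenvalue tends to $2$ (Chen & Pan, 2012). For bounded entries the diagonal is negligible, so both limits hold for $H(V)/(np)^{1/2}$.

**Lemma 1.** *Under the assumptions of Theorem 2, $\|H(Y)\|=O_P(n^{1/2}a)$ and*
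$$\lambda_{\max}\{H(Y)\}=(np)^{1/2}f(\zeta/p^{1/2})+o_P(n^{1/2}a).$$
*The spectral distribution of $H(Y)/(np)^{1/2}$ tends in probability to the semicircle law.*

*Proof.* Fix a large $K$ and a small $\delta$. Write $z=z'+z''+z'''+\mu$, where $z'$ is the standardized version of $z1\{|z|\le K\}$, $z'''=z1\{|z|>\delta a\}$ and $\mu=-E(z''')$. Then $z''$ is centred. Put $\eta=2\{E(z-z')^2\}^{1/2}$, which tends to zero as $K\to\infty$. For large $n$, $\mathrm{var}(z'')\le\eta^2$. Decompose $Y$ accordingly.

We have $E\|H(Y)-H(Y')\|_F^2\le C\eta^2n^2p$. The Hoffman–Wielandt inequality then gives the semicircle limit.

We next show that $H(Y)$ may be replaced by $H(Y'+Y''')$. Since $\mu=O(a^{1-q})$, removing $\mu$ changes $H(Y)$ by $O_P(|\mu|np^{1/2}+np\mu^2)=o_P(a)$.

Let $U$ be $p\times n$, with independent centred entries distributed as $u$. Put $v=E(u^2)$ and $\nu=E|u|^{2r}$, where $1\le r\le2$. Expand the weights $w_{kj}$ of $U$ in the centred variables $u_{kj}^2-v$. Apply the martingale inequality $E|\sum d_i|^r\le2\sum E|d_i|^r$ of von Bahr & Esseen (1965). The $r$th absolute central moments of all row and column sums then total at most $Cnp(n^rv^r\nu+n\nu^2)$. By Theorem 3(i),
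$$E\|H(U)\|^2\le C\{npv^2+nv(np\nu)^{1/r}+(n^2p\nu^2)^{1/r}\}.\tag{11}$$

Choose $2r=q+\epsilon\le4$, with $\epsilon>0$ so small that $\epsilon/(q-2)<r-1$. For $u=\alpha z'+\beta z''$ with $\alpha$ and $\beta$ fixed, $\nu\le O(1)+C|\beta|^{2r}(\delta a)^\epsilon$. From $a^2\ge p$ and $a^q\ge np$ we get $a^{q-\epsilon}\ge pn^{1-\epsilon/(q-2)}$. The last term of (11) is therefore $o(na^2)$. Also $(np\nu)^{1/r}\le\{C\beta^2\delta^{\epsilon/r}+o(1)\}a^2$. Hence
$$\limsup_{\delta\to0}\limsup_{n\to\infty}\frac{E\|H(\alpha Y'+\beta Y'')\|^2}{na^2}\le C(\alpha^2+\beta^2\eta^2)^2.\tag{12}$$
Apply this to the identity
$$H(Y'+Y'')-H(Y')=H(Y'')+\tfrac12\{H(\eta^{1/2}Y'+\eta^{-1/2}Y'')-H(\eta^{1/2}Y'-\eta^{-1/2}Y'')\}.$$
For small $\delta$ and large $n$, the left side has root mean square norm at most $C\eta n^{1/2}a$.

The matrix $Y'''$ has $O_P(1)$ nonzero entries, which we call large. With probability tending to one they lie in distinct rows and columns. By the law of large numbers, applied conditionally on $Y'''$, the corresponding rows of $Y''$ form a matrix of norm at most $\{\eta+o_P(1)\}n^{1/2}$. The cross term between $Y''$ and $Y'''$ thus has norm at most $4\{\eta+o_P(1)\}n^{1/2}\zeta$.

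It follows that $\|H(Y)-H(Y'+Y''')\|/(n^{1/2}a)$ tends to zero in probability as $n\to\infty$, then $\delta\to0$, then $K\to\infty$. Together with (12) and the boundedness of the entries of $Y'$, this also gives $\|H(Y)\|=O_P(n^{1/2}a)$.

We may take $Y'$ independent of $Y'''$. To see this, generate $Y$ from a matrix of entries conditioned not to be large, by replacing entries independently with large ones. A second, independent replacement gives a copy of $Y$ that is independent of $Y'''$ and differs from $Y$ in $O_P(1)$ places. Forming $Y'$ from this copy changes $H(Y'+Y''')$ by $O_P(n^{1/2}+a)$.

Now condition on the large entries $\xi_i$ and their positions $(k_i,j_i)$. By passing to subsequences, it suffices to treat two cases.

Suppose $p^{1/2}=o(a)$. Then $H(Y')$ is negligible, by (11). The coordinate vectors at the $j_i$, and the rows $k_i$ of $Y'/n^{1/2}$, are asymptotically orthonormal. The cross term between $Y'$ and $Y'''$ therefore has largest eigenvalue $n^{1/2}\max|\xi_i|+o_P(n^{1/2}a)$.

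Suppose $a=O(p^{1/2})$. Let $V$ be $Y'$ without the rows $k_i$ and columns $j_i$. Up to $o_P(1)$ in norm, $H(Y'+Y''')/(np)^{1/2}$ equals
$$\begin{pmatrix}0&h^T\\h&W\end{pmatrix},\qquad W=\frac{H(V)}{(np)^{1/2}},\qquad h_i=\frac{V^Tv_i+\xi_ix_i}{(np)^{1/2}}.$$
Here $h_i$ is the $i$th column of $h$, and the vectors $v_i$ and $x_i$ have bounded standardized entries, all independent of each other and of $V$.

Fix $x>2$. Given $V$, the form $h_i^T(xI-W)^{-1}h_{i'}$ has variance $O_P(1/n)$ and mean
$$1\{i=i'\}(1+\xi_i^2/p)g(x)+o_P(1).$$
With probability tending to one, the largest eigenvalue is below $x$ exactly when the Schur complement $xI-h^T(xI-W)^{-1}h$ is positive definite. For $x=f(\theta)$ with $\theta>1$, we have $g(x)=1/\theta$. The complement is then $\mathrm{diag}\{(\theta^2-\xi_i^2/p)/\theta\}+o_P(1)$. Since $\lambda_{\max}(W)\to2$, the largest eigenvalue is $f(\max|\xi_i|/p^{1/2})+o_P(1)$.

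In both cases $\max|\xi_i|$, read as zero if there is no large entry, is within $\delta a$ of $\zeta$. The function $f$ is 1-Lipschitz and satisfies $|f(\theta)-\theta|\le2$, so the lemma follows. ∎

To prove the theorem, put $\hat z=z_1/\|z_1\|$. Suppose that $W$ depends only on $Y$, that $\|W\|=O_P(1)$ and $\mathrm{tr}(W^2)/n=o_P(1)$, and that $\lambda_{\max}(W)$ has a continuous limit distribution on $(0,\infty)$. By (10), $W+b\hat z\hat z^T$ is asymptotically a direct sum. For any deterministic sequence $b\ge0$, its leading eigenvector therefore has squared correlation with $\hat z$ equal to
$$1\{b>\lambda_{\max}(W)\}+o_P(1).\tag{13}$$
Perturbations of norm $o_P(1+b)$ do not affect this, because near ties have small probability. We may also pass to subsequences whenever convenient.

*Proof of (1).* Take $W=(Y^TY-pI)/a_0^2$ and $b=n\lambda_1/a_0^2$. Since $q<4$, we have $n^{1/2}a=o(a_0^2)$, so Lemma 1 makes the off-diagonal part negligible.

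On the diagonal, truncate the entries of $Y$ at $\delta a_0$. The variances of the squared column lengths then sum to at most $C\delta^{4-q}a_0^4$, and each mean differs from $p$ by $O(a_0^2/n)$. The $O_P(1)$ removed entries lie in distinct columns with probability tending to one. Letting $\delta\to0$ shows that $\|W\|=O_P(1)$, $\mathrm{tr}(W^2)/n=o_P(1)$ and $\lambda_{\max}(W)=\zeta^2/a_0^2+o_P(1)$. Now (13) gives (1).

*Proof of (2).* As $\max_jz_{1j}^2=o_P(n)$,
$$H(X)=H(Y)+n\lambda_1\hat z\hat z^T+o_P(n\lambda_1)$$
in norm. If $a_0\gg p^{1/2}$, take $W=H(Y)/(n^{1/2}a_0)$. Then $E\,\mathrm{tr}(W^2)/n\le p/a_0^2\to0$, and Lemma 1 gives $\lambda_{\max}(W)=\zeta/a_0+o_P(1)$. Thus (13) gives the indicator in (2). When that indicator equals one, $\gamma/\lambda_1^2\le p/\zeta^2=o_P(1)$, as required.

If $a_0=O(p^{1/2})$, take $W=H(Y)/(np)^{1/2}$ and $\theta=\zeta/p^{1/2}$, and let $\lambda_1/\gamma^{1/2}\to b\in[0,\infty]$. The case $b=\infty$ follows from $\|W\|=O_P(1)$, so let $b$ be finite.

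The spectral measure of $W$ at $\hat z$ tends to the semicircle law. Indeed, $z_1$ is independent of $W$, and its entries can be approximated in mean square by bounded ones, for which Chebyshev's inequality applies. By the rank-one resolvent identity, the spectral measure of $H(X)/(np)^{1/2}$ at $\hat z$ tends to the law with Stieltjes transform $g/(1-bg)$. This law has a density on $[-2,2]$ and, when $b>1$, one atom of mass $1-b^{-2}$ at $f(b)$.

If $b\le1$, the limit has no atoms, so the squared correlation tends to zero. If $b>1$, the event $|\theta-b|<\epsilon$ has small probability for small $\epsilon$. When $\theta<b-\epsilon$, Lemma 1 and interlacing keep the second eigenvalue away from $f(b)$, so the whole atom belongs to the leading eigenvector. When $\theta>b+\epsilon$, the leading eigenvalue is at least $f(\theta)-o_P(1)$, which is beyond the support of the limit, so the squared correlation tends to zero. This proves (2). ∎

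For Corollary 2, $\gamma/\lambda_1^2\to0$. By the Fréchet limit, the indicator in (1) tends to one exactly when $a_0^2=o(p)$, and that in (2) exactly when $a_0^2=o(p^2/n)$. These are the stated conditions. ∎
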